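# A Short Convergence Proof, with a Corrected Constant, for Scalar Ensemble Filters with Poisson-Sampled Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a scalar linear stochastic system with drift coefficient $A$, observed at Poisson times of rate $\lambda$, we revisit the theorem of Tanwani and Yufereva (2024) on ensemble filters with $M$ particles. Assuming $\lambda>2A$ and a nondegenerate initial ensemble, we show that the expected empirical and optimal covariances ultimately differ by an explicit $O(1/M)$ term. For every $M\ge6$, the difference of the expected means tends to zero with time. The proof rests on one Gaussian integral and Jensen's inequality. Our condition on $\lambda$ is weaker than the original one, but one term of our covariance bound carries an extra factor, which is at most $5$ and tends to $25/16$. Some correction is unavoidable: an example violates the original inequality for every $M\ge10$. We recover that inequality under an explicit additional lower bound on $\lambda$.

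*Keywords:* Ensemble filters; Random observations; Riccati maps; Inverse moments.

## 1. Introduction

Filtering theory deals with estimating the state of a dynamical system from noisy data. For linear Gaussian models, Kalman and Bucy (1961) expressed the optimal estimator through a Riccati equation. Ensemble filters, which go back to Evensen (1994), avoid that equation by computing the gain from the sample covariance of $M$ simulated particles. The gain is then a random, nonlinear function of the particles, and one has to ask whether sampling errors accumulate over time.

Time-uniform answers are known for time-invariant models. Bishop et al. (2019) treat scalar systems with continuous observations. In discrete time, Del Moral and Horton (2023) treat the scalar case, and Del Moral et al. (2026) obtain an $O(1/M)$ bias bound in the multivariate case. These works rely on perturbation expansions of the Riccati flow and on fluctuation estimates.

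A separate line of research concerns measurements that arrive at random (Sinopoli et al., 2004). Tanwani and Yufereva (2024), cited below as [TY], join the two subjects. For a scalar system with Poisson-sampled observations, they state an explicit ultimate bound on the bias of the empirical covariance, together with convergence of the expected means. Their argument applies Itô's formula and an extended generator, and then analyzes closed differential equations for the expectations. The closed equations, however, exchange an expectation with a nonlinear function, so the true expectations do not solve them. Choe and Han (2026) discuss this Jensen gap for the optimal filter.

Our objective is a short proof for the true expectations. **The theorem of [TY] cannot be proved exactly as printed, because its covariance inequality is false for some parameters** (Proposition 2). Theorem 1 proves both of its conclusions, with one coefficient corrected, under the weaker condition $\lambda>2A$. It also gives the uncorrected inequality when sampling is fast enough. If the expectations are instead read as solutions of the closed equations, the printed statement holds in full, and Appendix C proves this in a few lines.

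The method is to fix the sampling times and follow the arithmetic and harmonic means of the empirical covariance. Both lie between two solutions of the same Riccati recursion, the lower one scaled by $1-5/M$. We need no Itô formula, fluctuation estimate, or uniform lower bound on the covariances.

Several ingredients come from earlier work. The noncentral chi-square transitions, and their independence from the noise in the empirical mean, are in Del Moral and Horton (2023). The downward bias is well known; see Del Moral et al. (2026), who also use inverse moments. For continuous observations, Bishop et al. (2019) compare moments and inverse moments with modified Riccati flows. Contraction of Riccati maps in the logarithmic metric goes back to Bougerol (1993). We take from [TY] the idea of dividing the squared error by the covariance, but apply it before averaging.

## 2. Problem Setup

### 2.1. System class

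As in the theorem of [TY], the state is scalar:
$$dx_t=Ax_t\,dt+G\,d\omega_t ,$$
where $A\in\mathbb R$, $G\ne0$, and $\omega$ is a standard Wiener process.

### 2.2. Measurement process

Let $\tau_1<\tau_2<\cdots$ be the jump times of a Poisson process $N$ of rate $\lambda>0$. At time $\tau_n$ we observe
$$y_{\tau_n}=Cx_{\tau_n}+\nu_{\tau_n},$$
where $C\neq0$ and the measurement noises are i.i.d. $\mathcal N(0,V)$ with $V>0$. The initial data, $N$, and the noise sources are mutually independent.

### 2.3. Optimal filter

Put $R=V/C^2$ and $\mu=\lambda-2A$. For $x\ge0$, let
$$k(x)=\frac{x}{x+R},\qquad \phi(x)=1-k(x),\qquad f(x)=Rk(x).$$
Between sampling times, the optimal estimate and covariance satisfy $d\widehat X_t=A\widehat X_t\,dt$ and $\dot P_t=2AP_t+G^2$. At a sampling time they are updated by
$$\widehat X^+=\widehat X+\frac{k(P)}{C}\,(y-C\widehat X),\qquad P^+=f(P).$$
Optimality of the gain is the elementary identity
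$$f(x)=\min_{\kappa\in\mathbb R}\big[(1-\kappa)^2x+\kappa^2R\big],\quad\text{with the minimum at }\kappa=k(x). \tag{1}$$

## 3. Ensemble Filters

### 3.1. Description of the particles

For $M\ge2$ and $\ell=1,\dots,M$, let
$$dS^\ell_t=AS^\ell_t\,dt+G\,d\omega^\ell_t+\frac{k(Q_{t-})}{C}\big(y_t-CS^\ell_{t-}-\nu^\ell_t\big)\,dN_t ,$$
where $\omega^\ell,\nu^\ell$ are independent copies of $\omega,\nu$. The empirical mean and covariance, with their dependence on $M$ suppressed, are
$$\widehat S_t=\frac1M\sum_{\ell}S_t^\ell,\qquad Q_t=\frac1M\sum_\ell(S^\ell_t-\widehat S_t)^2 .$$

Throughout, $P_0>0$ is a number, all initial values are square integrable, and $Q_0>0$. For $M\ge6$ we also assume
$$L_M:=\mathsf E\Big[Q_0+\frac{1+(\widehat S_0-x_0)^2}{Q_0}\Big]<\infty .$$
This is automatic when $Q_0$ is a given positive number, as in [TY]. If the particles are drawn independently of each other and of $x_0$ from a fixed nondegenerate Gaussian law, then $L_M$ is even bounded over $M\ge6$.

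### 3.2. Convergence result

We first recall the original statement. Let
$$\bar\gamma=\max\Big\{\frac{V^2}{(\min\{P_0,Q_0\}C^2+V)^2},\ \frac{V^2\mu^2}{((1-1/M)G^2C^2+V\mu)^2}\Big\},$$
which is understood in [TY] to be less than $1$. Under the condition $\lambda>2A/(1-\bar\gamma^2)$, their Theorem 1 asserts that
$$\limsup_{t\to\infty}\big|\mathsf EP_t-\mathsf EQ_t\big|\le\frac{G^2+\lambda V/C^2}{M(\lambda(1-\bar\gamma^2)-2A)}, \tag{2}$$
and that $\mathsf E\widehat S_t-\mathsf E\widehat X_t\to0$ as $M,t\to\infty$. That condition implies $\lambda>2A$. We prove the following.

**Theorem 1.** *Consider the scalar system and filters above, with initial data as in Section 3.1, and let $\lambda>2A$.*

*(a) For every $M\ge2$,*
$$\limsup_{t\to\infty}\big|\mathsf EP_t-\mathsf EQ_t\big|\le\frac{G^2+c_M\,\lambda V/C^2}{M(\lambda-2A)}, \tag{3}$$
*where $c_M=5$ for $M\le5$, and $c_M=\min\big\{5,\frac{25M}{16(M-5)}\big\}$ for $M\ge6$.*

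*(b) If also $\lambda\ge10A+20G^2C^2/V$, then (3) holds with $c_M$ replaced by $1$. In that case (2) holds whenever its denominator is positive.*

*(c) For every $M\ge6$, we have $\mathsf E\widehat S_t-\mathsf E\widehat X_t\to0$ as $t\to\infty$. The convergence is uniform over $M\ge6$ if $\sup_{M\ge6}L_M<\infty$.*

The proof is in Section 4. The condition $\lambda>2A$ is exactly the condition for $\mathsf EP_t$ to stay bounded, as (8) below shows.

### 3.3. An academic example

The following example, verified in Appendix B, shows that (2) needs a correction even for large ensembles.

**Proposition 2.** *Let $A=0$, $C=V=\lambda=1$, and $G^2=P_0=Q_0=\Gamma$, where $\Gamma$ is a sufficiently large absolute constant. For every $M\ge10$, the hypotheses of [TY] hold and (2) fails. It also fails if $\bar\gamma^2$ is replaced by $\bar\gamma$.*

## 4. Convergence of Ensemble Filters

### 4.1. Evolution of the empirical covariance

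In this subsection we condition on $N$. Cut $[0,t]$ just before each sampling time. Each resulting *step*, except the first, consists of an update followed by free evolution for some time $s$. Set
$$a=e^{As},\qquad \sigma^2=G^2\int_0^se^{2Au}\,du,\qquad F(x)=a^2f(x)+\sigma^2 .$$
The first step has no update. All formulas for it are read with $k=0$, $\phi=1$ and $f(x)=x$. Let $\Pi_t$ be the composition of the maps $F$ over the steps, so that $P_t=\Pi_t(P_0)$.

The vector $q=(S^\ell-\widehat S)_{\ell\le M}$ lies in the $(M-1)$-dimensional space of vectors with sum zero, and $Q=|q|^2/M$. A prime will mark the value of a process at the end of a step. Subtracting the average from the particle equations gives
$$q'=a\phi\,q+w\,\xi,\qquad w^2=a^2k^2R+\sigma^2 .$$
Here $k=k(Q)$, $\phi=\phi(Q)$, and $\xi$ is a standard Gaussian vector of that space, independent of the past. By (1),
$$\mathsf E[Q'\mid\text{past}]=a^2\phi^2Q+\Big(1-\frac1M\Big)w^2\le F(Q). \tag{4}$$

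For $M\ge6$, put $\theta=1-5/M$. The Gaussian integral in Lemma 4 (Appendix A), followed by (1) at $x=Q/\theta$, gives
$$\frac1{\mathsf E[1/Q'\mid\text{past}]}\ \ge\ a^2\phi^2Q+\theta w^2\ \ge\ \theta F(Q/\theta). \tag{5}$$

We also need a contraction factor. For a step with an update, started from covariance $x>0$,
$$\frac{w^2}{a^2\phi^2x}\ge\frac xR+\frac{\sigma^2}{a^2x}\ge\frac{2\sigma}{a\sqrt R}.$$
Hence, for every $\vartheta\in[1/6,1]$, and in particular for $\vartheta=\theta$,
$$\frac{a^2\phi^2x}{a^2\phi^2x+\vartheta w^2}\le r(s):=\Big(1+\frac{\sigma}{3a\sqrt R}\Big)^{-1}. \tag{6}$$
The left side is at most $1$ for every step, including the first. Let
$$\rho_t=\prod_{1\le n<N_t}r(\tau_{n+1}-\tau_n).$$
Under the law of $N$, the factors $r(\tau_{n+1}-\tau_n)$ are i.i.d. in $(0,1)$ and do not depend on $M$. Thus $\rho_t\to0$ almost surely, and $\mathsf E\rho_t\to0$.

**Lemma 3.** *Let $M\ge6$, $m_t=\mathsf E[Q_t\mid N]$ and $h_t=1/\mathsf E[1/Q_t\mid N]$. For all $t\ge0$ and $x>0$,*
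$$\theta\,\Pi_t(h_0/\theta)\le h_t\le m_t\le\Pi_t(m_0),\qquad \Big|\log\frac{\Pi_t(x)}{P_t}\Big|\le\rho_t\Big|\log\frac x{P_0}\Big|. \tag{7}$$

*Proof.* Both $F$ and $y\mapsto1/F(1/y)$ are increasing linear fractional maps with nonnegative coefficients, so both are concave on $(0,\infty)$. Jensen's inequality therefore turns (4) into $m'\le F(m)$, and (5) into $h'/\theta\ge F(h/\theta)$. It also gives $h\le m$. Iteration proves the first claim.

Next, $d\log F/d\log x=a^2\phi^2x/F(x)$, which is the left side of (6) with $\vartheta=1$. The chain rule proves the second claim. ∎

### 4.2. Convergence of expected covariance

Let $g(x)=f(x)-Rk(x)^2/M$, so that $0\le g\le f\le R$. By the equality in (4), an update replaces $Q$ by $g(Q)$ on average. Between updates, $m_t=\mathsf E[Q_t\mid N]$ solves $\dot m=2Am+(1-1/M)G^2$.

Both $m_t$ and $P_t$ have deterministic bounds on finite intervals, obtained by omitting the updates. Averaging over $N$, whose compensator is $\lambda t$, we get the exact equations
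$$\frac d{dt}\mathsf EP_t=-\mu\,\mathsf EP_t+G^2+\lambda\,\mathsf Ef(P_t),\qquad
\frac d{dt}\mathsf EQ_t=-\mu\,\mathsf EQ_t+\Big(1-\frac1M\Big)G^2+\lambda\,\mathsf Eg(Q_t). \tag{8}$$
Thus $D_t=\mathsf EP_t-\mathsf EQ_t$ satisfies
$$\dot D_t=-\mu D_t+\frac{G^2}M+\lambda b_t,\qquad b_t:=\mathsf E[f(P_t)-g(Q_t)]. \tag{9}$$
Since $\mu>0$, part (a) follows once we show that $\limsup|b_t|\le c_MR/M$. For $M\le5$ this is immediate from $|b_t|\le R$.

Let $M\ge6$. With $z=1+Ry$, we have $g(1/y)=R(z^{-1}-z^{-2}/M)$, which is decreasing and convex in $y>0$. Since $f$ is concave, Jensen's inequality gives
$$g(h_t)\le\mathsf E[g(Q_t)\mid N]\le f(m_t).$$
Both $f$ and $g$ are increasing and Lipschitz as functions of $\log x$. So (7) and $\mathsf E\rho_t\to0$ yield, as $t\to\infty$,
$$-o(1)\le b_t\le\mathsf E\big[f(P_t)-g(\theta P_t)\big]+o(1). \tag{10}$$
Write $k=k(x)$ and $\kappa=k(\theta x)$. Then $k-\kappa=(5/M)k(1-\kappa)$ and $\theta k\le\kappa\le k$, so
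$$f(x)-g(\theta x)=\frac RM\big[5k(1-\kappa)+\kappa^2\big]\le\frac RM\min\Big\{5k,\ \frac{5\kappa-4\kappa^2}{\theta}\Big\}. \tag{11}$$
As $k\le1$ and $5\kappa-4\kappa^2\le25/16$, this proves (a).

For (b), Jensen's inequality in (8) shows that $\mathsf EP_t$ and $\mathsf EQ_t$ both satisfy
$$\dot z\le-\mu z+G^2+\lambda f(z).$$
The right side is concave and positive at $0$. The hypothesis of (b) says that it is nonpositive at $z=R/4$. Both expectations therefore have upper limit at most $R/4$. By concavity, $\mathsf Ef(P_t)$ and $\mathsf Ef(Q_t)$ have upper limit at most $f(R/4)=R/5$.

For $M\le5$, this gives $\limsup|b_t|\le R/5\le R/M$. For $M\ge6$, (10) and (11) give $\limsup|b_t|\le(5/M)\limsup\mathsf Ef(P_t)\le R/M$. This proves (b).

### 4.3. Convergence of expected mean

Let $\bar\omega,\bar\nu$ be the averages of the particle noises. The error $e_t=\widehat S_t-x_t$ evolves and is updated according to
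$$de_t=Ae_t\,dt+G\,d(\bar\omega_t-\omega_t),\qquad e^+=\phi(Q)\,e+\frac{k(Q)}C(\nu-\bar\nu).$$
The process $Q$ is determined by $N$, the initial data, and the centered noises $\omega^\ell-\bar\omega$ and $\nu^\ell-\bar\nu$. By Gaussian orthogonality, these are jointly independent of $(\omega,\nu,\bar\omega,\bar\nu)$. Conditioning on them removes the additive noise terms, whose coefficients are bounded. Hence
$$\mathsf Ee_t=\mathsf E[\Psi_te_0],$$
where $\Psi_t$ is the product of the factors $a\phi$ over the steps up to time $t$.

By the first inequality in (5), each step satisfies
$$\mathsf E\Big[\frac{(\Psi')^2}{Q'}\,\Big|\,N,\text{past}\Big]\le\frac{\Psi^2}{Q}\cdot\frac{a^2\phi^2Q}{a^2\phi^2Q+\theta w^2}.$$
Iterating and using (6), we obtain $\mathsf E[e_0^2\Psi_t^2/Q_t]\le L_M\,\mathsf E\rho_t$. The Cauchy–Schwarz inequality and (8) now give
$$(\mathsf Ee_t)^2\le\mathsf E[Q_t]\;\mathsf E\Big[\frac{e_0^2\Psi_t^2}{Q_t}\Big]\le\Big(L_M+\frac{G^2+\lambda R}{\mu}\Big)L_M\,\mathsf E\rho_t\longrightarrow0 .$$

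The same argument applies to $\widehat X_t-x_t$, with $P$ in place of $Q$ and $1$ in place of $\theta$, because $P'=a^2\phi^2P+w^2$ exactly. Subtracting the two errors proves (c), including its uniformity statement. The proof of Theorem 1 is complete. ∎

## 5. Conclusions

For scalar systems and $M\ge6$, the arithmetic and harmonic means of the empirical covariance can be compared with one Riccati recursion, whatever the sampling times. Under Poisson sampling with $\lambda>2A$, this gives an explicit $O(1/M)$ ultimate covariance bias and an asymptotically unbiased empirical mean.

The factor $c_M$ in (3) cannot be replaced by $1$ in general, and we have not determined its best value. A matrix version of the argument would require an analogue of (5).

## References

Bishop, A.N., Del Moral, P., Kamatani, K., Rémillard, B., 2019. On one-dimensional Riccati diffusions. *Annals of Applied Probability* 29. arXiv:1711.10065.

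Bougerol, P., 1993. Kalman filtering with random coefficients and contractions. *SIAM Journal on Control and Optimization* 31.

Casella, G., Hwang, J.T., 1982. Limit expressions for the risk of James–Stein estimators. *Canadian Journal of Statistics* 10.

Choe, H., Han, S., 2026. Scalable sensor scheduling for continuous-discrete Kalman filtering via information-form surrogate dynamics. arXiv:2604.21302.

Del Moral, P., Horton, E., 2023. A theoretical analysis of one-dimensional discrete generation ensemble Kalman particle filters. *Annals of Applied Probability* 33. arXiv:2107.01855.

Del Moral, P., Nasri, B., Rémillard, B., 2026. Fluctuations and long-time stability of multivariate ensemble Kalman filters. arXiv:2601.17392.

Evensen, G., 1994. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *Journal of Geophysical Research: Oceans* 99, 10143–10162.

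Kalman, R., Bucy, R., 1961. New results in linear filtering and prediction theory. *Journal of Basic Engineering* 83, 95–108.

Sinopoli, B., Schenato, L., Franceschetti, M., Poolla, K., Jordan, M.I., Sastry, S.S., 2004. Kalman filtering with intermittent observations. *IEEE Transactions on Automatic Control* 49, 1453–1464.

[TY] Tanwani, A., Yufereva, O., 2024. Convergence analysis of ensemble filters for linear stochastic systems with Poisson-sampled observations. arXiv:2406.13091.

## Appendix A. A Tool for the Analysis

Bounds of the following kind are classical in the study of James–Stein estimators; see, for example, Casella and Hwang (1982). Inequality (5) uses the case $d=M-1$.

**Lemma 4.** *If $\xi$ is standard Gaussian in $\mathbb R^d$ with $d\ge5$, and if $v\in\mathbb R^d$ and $w>0$, then*
$$\mathsf E\,|v+w\xi|^{-2}\le\frac1{|v|^2+(d-4)w^2}.$$

*Proof.* For $\alpha\ge0$, completing the square gives
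$$\mathsf Ee^{-\alpha|v+w\xi|^2}=y^{d/2}e^{-\alpha y|v|^2},\qquad y=(1+2\alpha w^2)^{-1}.$$
Integrate over $\alpha\in(0,\infty)$ and change the variable to $y$:
$$\mathsf E\,|v+w\xi|^{-2}=\frac1{2w^2}\int_0^1y^{(d-4)/2}\,e^{-(1-y)|v|^2/(2w^2)}\,dy .$$
Bound $y$ by $e^{-(1-y)}$ in the power, and extend the resulting integral to $(-\infty,1]$. ∎

## Appendix B. Proof of Proposition 2

Here $R=\mu=1$ and $\bar\gamma=(1+\Gamma_M)^{-2}<1$, where $\Gamma_M=(1-1/M)\Gamma\ge0.9\,\Gamma$. The sampling condition of [TY] holds because $A=0$. With either $\bar\gamma^2$ or $\bar\gamma$ in its denominator, $M$ times the right side of (2) is at most
$$\frac{\Gamma+1}{1-\bar\gamma}=\Gamma+1+\frac{\Gamma+1}{\Gamma_M(\Gamma_M+2)}\le\Gamma+1+\frac2\Gamma .$$
By (9), $\liminf MD_t\ge\Gamma+\liminf Mb_t$. It therefore suffices to show that $\liminf Mb_t>1+2/\Gamma$.

Let $u(x)=1/(1+x)$. Then $f=1-u$ and $g=1-u-(1-u)^2/M$, so
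$$Mb_t\ge1+\mathsf E\big[(M-2)u(Q_t)-Mu(P_t)\big]. \tag{12}$$

Condition on $N$, with $N_t\ge1$. Let $s=t-\tau_{N_t}$. Just after the last update, let $p\in(0,1)$ be the optimal covariance and $q$ the deviation vector. Then
$$P_t=p+\Gamma s,\qquad Q_t=\big|q+\sqrt{\Gamma s}\,\xi\big|^2/M,$$
where $\xi$ is standard Gaussian in dimension $M-1$ and independent of $q$. Since $Q_0=P_0$, Lemma 3 gives $\mathsf E[|q|^2/M\mid N]\le p$.

Put $Y=|\xi|^2/M-1$ and $v=\Gamma s\,u(P_t)\in[0,1]$. By the symmetry of $\xi$, we have $\mathsf E[Q_t\mid N,Y]\le P_t+\Gamma sY$. As $u$ is convex and decreasing,
$$\mathsf E[u(Q_t)\mid N]\ge u(P_t)\,\mathsf E\Big[\frac1{1+vY}\,\Big|\,N\Big].$$
The chi-square moments give
$$\mathsf EY=-\frac1M,\qquad \mathsf EY^2=\frac{2M-1}{M^2},\qquad \mathsf EY^3=\frac{2M-3}{M^3}.$$
Using $(1+y)^{-1}\ge1-y+y^2-y^3$ for $y>-1$, we obtain
$$\mathsf E[u(Q_t)\mid N]\ge u(P_t)\Big(1+\frac{3v^2}M-\frac3{M^2}\Big).$$
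Moreover $1-v=(1+p)u(P_t)\le2u(P_t)$, so $v^2\ge1-4u(P_t)$. For $M\ge10$ it follows that
$$\mathsf E\big[(M-2)u(Q_t)-Mu(P_t)\mid N\big]\ge u(P_t)\Big(3v^2-2-\frac9M\Big)\ge\frac{u(P_t)}{10}-12\,u(P_t)^2 .$$

The event $N_t=0$ contributes $o(1)$ to (12) as $t\to\infty$. On its complement, $s$ has density $e^{-s}$ on $(0,t)$, and $\Gamma s\le P_t\le1+\Gamma s$. Therefore
$$\liminf_{t\to\infty}Mb_t-1\ \ge\ \frac1{10e}\int_0^1\frac{ds}{2+\Gamma s}-12\int_0^\infty\frac{ds}{(1+\Gamma s)^2}=\frac1\Gamma\Big(\frac{\log(1+\Gamma/2)}{10e}-12\Big).$$
This exceeds $2/\Gamma$ once $\log(1+\Gamma/2)>140e$, a threshold that does not depend on $M$. ∎

## Appendix C. The Closed Equations

In place of the true expectations, Sections 4.2 and 4.3 of [TY] analyze the solutions of
$$\dot{\mathcal P}=-\mu\mathcal P+G^2+\lambda f(\mathcal P),\qquad
\dot{\mathcal Q}=-\mu\mathcal Q+\Big(1-\frac1M\Big)G^2+\lambda f(\mathcal Q)+\frac{\lambda R}Mk(\mathcal Q)^2,$$
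$$\dot{\mathcal X}=A\mathcal X+\lambda k(\mathcal P)(\mathsf Ex_t-\mathcal X),\qquad
\dot{\mathcal S}=A\mathcal S+\lambda k(\mathcal Q)(\mathsf Ex_t-\mathcal S).$$
We keep their sign for the last term of $\dot{\mathcal Q}$, although the corresponding term in (8) is negative. For these solutions the printed statement holds, even with $\bar\gamma$ replaced by $0$.

**Proposition 5.** *If $\lambda>2A$, $M\ge2$ and $\mathcal P_0,\mathcal Q_0\ge0$, then*
$$\lim_{t\to\infty}|\mathcal P_t-\mathcal Q_t|\le\frac{G^2+\lambda R}{M\mu},\qquad \lim_{t\to\infty}(\mathcal S_t-\mathcal X_t)=0 .$$

*Proof.* The first two equations are scalar and autonomous. Their right sides are positive at $0$ and negative for large arguments, so the solutions converge to positive equilibria $p$ and $q$. Write $k_p=k(p)$ and $k_q=k(q)$.

Subtract the two equilibrium equations, and use
$$f(p)-f(q)=\phi(p)\phi(q)(p-q),\qquad \mu p=G^2+\lambda Rk_p,\qquad p\,\phi(p)=Rk_p .$$
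This gives
$$M\mu\,|p-q|=\big|G^2-\lambda Rk_q^2\big|\cdot\frac{G^2+\lambda Rk_p}{G^2+\lambda Rk_pk_q}.$$
The first factor is at most $\max\{G^2,\lambda Rk_q^2\}$. The second is at most $\min\{(G^2+\lambda R)/G^2,\,1/k_q\}$. Their product is thus at most $G^2+\lambda R$.

Since $x-f(x)=xk(x)$, the equilibrium equations also show that $\lambda k_p$ and $\lambda k_q$ exceed $\max\{2A,0\}\ge A$. The errors $\mathcal X_t-\mathsf Ex_t$ and $\mathcal S_t-\mathsf Ex_t$ solve homogeneous linear equations whose coefficients tend to $A-\lambda k_p<0$ and $A-\lambda k_q<0$. Both errors therefore tend to zero. ∎
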